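# Step and Sample Complexity of Noise Covariance Identification for Fully Measured LTI Gaussian Systems with Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known conditions for identifying the process and measurement noise covariances $Q$ and $R$ under unknown inputs are rank tests. They leave open how many steps a measurement difference must span, and how much data is needed when uniqueness comes from positive semidefiniteness. This paper treats both questions for linear time-invariant (LTI) systems with Gaussian noises, an output matrix of full column rank, and $q$ unknown inputs of unrestricted amplitude with feedthrough matrix $D$. We prove that (i) differences over $\operatorname{rank}(D)+1$ steps identify everything that any method can, and this number cannot be lowered; (ii) a jointly identifiable pair can be certified to accuracy $\varepsilon$ from $O(\varepsilon^{-\alpha})$ samples, with $\alpha=2^{O(q)}$ in every state dimension, and for even $q$ there are systems with $D=0$ that require $\alpha=2^{q/2+1}$; (iii) for $D=0$, the worst exponent is $2$ when $R$ is known and exactly $4q$ when $Q$ is known. In the last case we also obtain a necessary and sufficient condition for identifiability. The lower bounds hold for all procedures. Exponents above $2$ occur only at singular covariances.

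## I. Introduction

The conditions for estimating the state of a system with unknown inputs go back to Hautus [1]. An optimal filter also needs the noise covariances, which are usually obtained from data. Two standard tools for this are autocovariance least-squares [2], [3] and the measurement difference approach [4].

Kong, Sukkarieh, Arnold, Chen, Mu and Zheng [5] studied single-step measurement differences under unknown inputs, with an output matrix of full column rank. They characterized the identifiability of $Q$ when $R$ is known. For $R$ with $Q$ known, and for general joint identification, they gave necessary conditions. They left the multi-step case open. A companion paper [6] gives negative results for autocovariance least-squares. Kost, Duník, Punčochář and Straka [7] later developed multi-step differences for time-varying and unobservable systems with unknown inputs. In their method the user chooses the window, and identifiability is checked by computing a rank.

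Two questions remain. The first is how much can be gained from longer differences, or from any other method. The second concerns the semidefinite constraints, which are imposed in computation but are said in [5] not to affect uniqueness. At singular covariances they do affect it, as is familiar from low-rank matrix estimation [8]. Such covariances arise when a few independent disturbances drive many channels [3]. The constraints therefore enlarge the set of identifiable covariances, and we ask what this costs in data.

We work with Gaussian noises, an output matrix of full column rank, and no bound on the inputs or the initial state. The answer to the first question is that $\operatorname{rank}(D)+1$ steps always suffice and are sometimes necessary. For the second, suppose that certifying a covariance to accuracy $\varepsilon$ takes on the order of $\varepsilon^{-\alpha}$ samples. For $D=0$ and at most $q$ inputs, $q\ge2$, the three problems of [5] separate as follows.

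| Problem | Worst exponent $\alpha$ at an identifiable covariance |
|---|---|
| $Q$, with $R$ known | $2$ |
| $R$, with $Q$ known | $4q$ |
| $Q$ and $R$ jointly | between $2^{\lfloor q/2\rfloor+1}$ and $2^{8q+2}$ |

The state dimension affects only the constant factors. In the joint example, the data needed for a fixed accuracy grow doubly exponentially with $q$. For comparison, Tsiamis and Pappas [9] proved a singly exponential lower bound for the different problem of learning the system matrix.

Several tools are borrowed. Measurement differences are the parity relations of fault detection [10], whose minimal orders are studied in [11], and Proposition 1 belongs to that theory. Modelling an unknown input as noise of unbounded variance is discussed in [12]. Facial reduction is due to Borwein and Wolkowicz [13]. The associated error bound, and repeated squaring as its worst case, appear in Sturm [14]. Reflection of zeros is classical in spectral factorization. For Riccati comparison and fractional perturbation rates, see [15]–[17]. The contributions here are the sharp step count for covariance identification, the bounds in terms of $q$ alone, the criterion and exponent for $R$, and the systems that give the lower bounds.

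Section II states the problem. Section III proves the results, Section IV gives numerical examples, and Section V concludes.

**Notation:** $\|\cdot\|$ is the spectral norm, $|\cdot|$ the Euclidean norm, and $^*$ the conjugate transpose. The $e_j$ are coordinate vectors. $J$ is the nilpotent shift, with $Je_j=e_{j+1}$ and last column zero. Positive constants $c$ may change between occurrences. They depend on the system and the nominal covariances, but not on $\varepsilon$ or $N$.

## II. Preliminaries and Problem Statement

The plant is
$$x_{k+1}=Ax_k+Bd_k+Gw_k,\qquad y_k=Cx_k+Dd_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $d_k\in\mathbb R^q$, $w_k\in\mathbb R^g$ and $y_k\in\mathbb R^p$. The following assumptions hold throughout.

- The matrices are known, and $C$ and $G$ have full column rank, as in [5].
- The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are all independent.
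- The vectors $x_0,d_0,d_1,\dots$ are deterministic, unknown and unrestricted.

Write $\theta=\operatorname{diag}(Q,R)$, and let $\mathcal S$ be the space of real symmetric matrices with this block structure. Fix a nominal value $\theta_0=\operatorname{diag}(Q_0,R_0)\succeq0$. The parameter set $\Theta$ is one of
$$\Theta_{QR}=\{\theta\in\mathcal S:\theta\succeq0\},\quad \Theta_Q=\{\theta\in\Theta_{QR}:R=R_0\},\quad \Theta_R=\{\theta\in\Theta_{QR}:Q=Q_0\}.$$

Let $N(\varepsilon)$ be the least $N$ for which some test based on $y_0,\dots,y_N$ has both of the following properties, for every initial state and input:

- it accepts with probability at least $2/3$ if $\theta=\theta_0$;
- it accepts with probability at most $1/3$ if $\theta\in\Theta$ and $\|\theta-\theta_0\|\ge\varepsilon$.

Such a test *certifies* $\theta_0$ to accuracy $\varepsilon$. We call $\theta_0$ *identifiable* in $\Theta$ if $N(\varepsilon)<\infty$ for all $\varepsilon>0$. It has *exponent* $\alpha$ if $\varepsilon^\alpha N(\varepsilon)$ stays between two positive constants as $\varepsilon\to0$.

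Lower bounds on $N(\varepsilon)$ apply to every estimator that comes with valid error bars. Indeed, take a confidence set with coverage $5/6$ on $\Theta$ whose diameter under $\theta_0$ is below $\varepsilon$ with probability $5/6$, for all initial states and inputs. Accepting when the set contains $\theta_0$ and has diameter below $\varepsilon$ gives a test as above.

Let $\mathcal B_L$ be the space of output windows $(y_0,\dots,y_L)$ of (1) without noise. An *$L$-step difference* is a series $\sum_{i=0}^L\ell_i^{\mathrm T}y_{k+i}$ with $(\ell_0,\dots,\ell_L)\perp\mathcal B_L$. It is a moving average of the noises alone. Stack a basis of these series, and let $S^L(\theta)$ list the autocovariances at lags $0,\dots,L$. Higher lags vanish, and $S^L$ extends linearly to $\mathcal S$. We say that *$L$ steps identify* $\theta_0$ if no other $\theta\in\Theta$ has $S^L(\theta)=S^L(\theta_0)$.

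**Problem 1.** For each of the three parameter sets, determine (i) how many steps are needed to identify an identifiable $\theta_0$, and (ii) how fast $N(\varepsilon)$ can grow.

We will use facial reduction in the following form. Given a subspace $\mathcal K\subset\mathcal S$ and positive semidefinite $Z_1,\dots,Z_t\in\mathcal S$, put
$$\mathcal K_0=\mathcal K,\qquad \mathcal K_j=\{\Delta\in\mathcal K_{j-1}:\Delta Z_j=0\}.$$
The $Z_j$ form a *chain* if $\theta_0Z_j=0$ and $\operatorname{tr}(\Delta Z_j)=0$ for all $\Delta\in\mathcal K_{j-1}$. The chain is *complete* if $\mathcal K_t=\{0\}$.

**Lemma 1** ([13], [14]).

(i) If a complete chain of length $t$ exists, then
$$\|\theta-\theta_0\|^{2^t}\le c\operatorname{dist}(\theta-\theta_0,\mathcal K)$$
for all $\theta\in\Theta_{QR}$ with $\|\theta-\theta_0\|\le1$.

(ii) Suppose $\theta_0$ is the only positive semidefinite point of $\theta_0+\mathcal K$. Then any one-term chain $Z_1$ extends to a complete chain of length at most $1+\dim\ker\theta_0-\operatorname{rank}Z_1$.

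*Proof.* (i) Let $\delta_j=\operatorname{dist}(\theta-\theta_0,\mathcal K_j)\le1$. Then
$$\|(\theta-\theta_0)Z_j\|^2=\|\theta Z_j\|^2\le c\operatorname{tr}(\theta Z_j)\le c\delta_{j-1}.$$
Hence $\delta_j\le c(\delta_{j-1}+\|(\theta-\theta_0)Z_j\|)\le c\delta_{j-1}^{1/2}$. Iterating gives the claim.

(ii) Suppose $\mathcal K_j\ne\{0\}$. Work in the space of matrices in $\mathcal S$ that vanish on the ranges of $Z_1,\dots,Z_j$. By uniqueness, $\theta_0+\mathcal K_j$ misses the interior of the semidefinite cone of this space. Separation gives a nonzero $Z_{j+1}\succeq0$ in the space with $\operatorname{tr}((\theta_0+\Delta)Z_{j+1})\le0$ for all $\Delta\in\mathcal K_j$. This matrix extends the chain. Its range lies in $\ker\theta_0$ and is orthogonal to the earlier ranges, which bounds the length. ∎

## III. Steps and Samples Needed to Identify Q/R

Following [5], put
$$M=(C^{\mathrm T}C)^{-1}C^{\mathrm T},\quad F=CAM,\quad \Gamma=CG,\quad H=[\,CB-FD\;\;\;D\,].$$
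Then
$$\bar z_k:=y_{k+1}-Fy_k=(CB-FD)d_k+Dd_{k+1}+\Gamma w_k+v_{k+1}-Fv_k.$$
Let the rows of $K$ be a basis of the left null space of $H$. The single-step series of [5] and its spectral density are
$$z_k=K\bar z_k=K(\Gamma w_k+v_{k+1}-Fv_k),\tag{2}$$
$$\Phi_\theta(\zeta)=K\Gamma Q\Gamma^{\mathrm T}K^{\mathrm T}+K(\zeta I-F)R(\zeta I-F)^*K^{\mathrm T},\qquad|\zeta|=1.$$
We call $\theta_0$ *regular* if $K$ is nonempty and $\Phi_{\theta_0}$ is positive definite on the unit circle. Set
$$r=\operatorname{rank}D,\qquad \rho=\operatorname{rank}H\le q+r.$$

### A. The number of steps

**Proposition 1.** Every measurement difference is a linear combination of time shifts of $(r+1)$-step differences.

*Proof.* Let $\mathcal X_L$ be the set of states $x_L$ of noise-free trajectories with $y_0=\dots=y_{L-1}=0$. Then $\mathcal X_0=\mathbb R^n$ and
$$\mathcal X_{L+1}=\{Ax+Bd:\ x\in\mathcal X_L,\ Cx+Dd=0\}.$$
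These subspaces decrease, and they stay constant once two consecutive ones agree. Since $Cx+Dd=0$ implies $x=-MDd$, for $L\ge1$ we have
$$(B-AMD)\ker D\subset\mathcal X_L\subset\operatorname{im}(B-AMD).$$
The outer dimensions differ by at most $r$. So $\mathcal X_L=\mathcal X_{r+1}$ for $L\ge r+1$.

The last coefficients $\ell_L$ of $L$-step differences form the orthogonal complement of
$$\{y:(0,\dots,0,y)\in\mathcal B_L\}=C\mathcal X_L+\operatorname{im}D.$$
If $L>r+1$, we can therefore cancel $\ell_L$ by subtracting a shifted $(r+1)$-step difference. What remains is an $(L-1)$-step difference, and induction finishes the proof. ∎

From now on, $S=S^{r+1}$ and $\mathcal K=\ker S\subset\mathcal S$. The entries of $z_k$ are differences. Its autocovariances at lags one and zero show that every $\operatorname{diag}(X,Y)\in\mathcal K$ satisfies
$$KFYK^{\mathrm T}=0,\qquad K(\Gamma X\Gamma^{\mathrm T}+Y+FYF^{\mathrm T})K^{\mathrm T}=0.\tag{3}$$

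When $D=0$, a one-step difference has the form $f^{\mathrm T}\bar z_k+\ell^{\mathrm T}y_k$ with $f^{\mathrm T}H=0$ and $\ell^{\mathrm T}C=0$. The row $\ell^{\mathrm T}$ then annihilates $H$, $F$ and $\Gamma$, so $\ell^{\mathrm T}y_k=\ell^{\mathrm T}v_k$ is a linear function of $z_{k-1}$. Here $z_{-1}$ is defined by the right side of (2), using additional independent noises. Thus, for $D=0$, the equations (3) describe $\mathcal K$ exactly.

Define
$$\gamma(\varepsilon)=\inf\{|S(\theta-\theta_0)|:\ \theta\in\Theta,\ \|\theta-\theta_0\|\ge\varepsilon\}.$$

**Proposition 2.**

(i) If $\gamma(\varepsilon)>0$, then $N(\varepsilon)\le c(1+\gamma(\varepsilon)^{-2})$.

(ii) If $S(\theta)=S(\theta_0)$ for some other $\theta\in\Theta$, then $\theta_0$ is not identifiable.

(iii) Let $D=0$, and let $\theta\in\Theta$ satisfy $\|\theta-\theta_0\|\ge\varepsilon$. Suppose that $\Phi_{\theta_0}\succeq\lambda I$ and $\|\Phi_\theta-\Phi_{\theta_0}\|\le\lambda\delta$ on the unit circle, where $\lambda>0$ and $0<\delta\le1/2$. Then
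$$N(\varepsilon)+1\ge\frac4{9p\delta^2}.\tag{4}$$

*Proof.* (i) Let $\tilde S$ be the sample version of $S$. The differences are Gaussian and finitely dependent, so $\mathbb E_\theta|\tilde S-S(\theta)|^2\le c|S(\theta)|^2/N$ for $N\ge4(r+1)$. Accept when $|\tilde S-S(\theta_0)|<\gamma(\varepsilon)/2$.

Under $\theta_0$, Chebyshev's inequality bounds the error probability by $c/(N\gamma(\varepsilon)^2)$. Under an alternative with $a=|S(\theta-\theta_0)|\ge\gamma(\varepsilon)$, an error requires $|\tilde S-S(\theta)|\ge a/2$. This has probability at most $c(|S(\theta_0)|+a)^2/(Na^2)$. Both bounds are below $1/3$ for the stated sample size.

(ii) The data vector is the sum of an arbitrary $b\in\mathcal B_N$ and a centered Gaussian vector $\xi$. Let $\xi_\perp$ be its component orthogonal to $\mathcal B_N$. Draw $b$ from $\mathcal N(0,\tau^2I)$ on $\mathcal B_N$, independently of the noises.

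Conditioning on $\xi$ shows that the law of the data is within $\mathbb E|\xi|/\tau$, in total variation, of the product of this Gaussian law and the law of $\xi_\perp$. Let $\tau\to\infty$. A test separating $\theta$ from $\theta_0$ thus forces the two laws of $\xi_\perp$ to be at total variation distance at least $1/3$. By Proposition 1, these laws are determined by $S(\theta)$ and $S(\theta_0)$, which proves (ii).

(iii) Here $\xi_\perp$ is a linear function of $(z_{-1},\dots,z_{N-1})$. The covariance of this vector under $\theta$, relative to that under $\theta_0$, has at most $p(N+1)$ eigenvalues $1+\mu_i$, with $|\mu_i|\le\delta$. The Kullback–Leibler divergence is
$$\tfrac12\sum_i\big(\mu_i-\log(1+\mu_i)\big)\le\tfrac12p(N+1)\delta^2.$$
By Pinsker's inequality and the proof of (ii), it must be at least $2/9$. ∎

**Remark 1.** Let $\hat\theta$ minimize $|\tilde S-S(\theta)|$ over $\Theta$. This is the constrained least-squares estimate of [5], applied to $r+1$ steps. It satisfies $|S(\hat\theta-\theta_0)|\le2|\tilde S-S(\theta_0)|$, so it is within $\varepsilon$ of $\theta_0$ whenever the test accepts. It therefore attains every upper bound below. These upper bounds remain valid for inputs that depend on the noises, since the differences cancel the inputs identically.

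**Theorem 1.**

(i) In each of the three parameter sets, $\theta_0$ is identifiable if and only if $\operatorname{rank}(D)+1$ steps identify it.

(ii) For every $r\ge1$ there is a system with $C=I_{3r+1}$ and $q=\operatorname{rank}D=r$ in which $r+1$ steps identify every pair $(Q,R)$ jointly. In the same system, $r$ steps identify no $Q$ when $R$ is known and no $R$ when $Q$ is known.

*Proof.* (i) Since $\Theta$ is convex, the infimum defining $\gamma(\varepsilon)$ is attained on the compact set where $\|\theta-\theta_0\|=\varepsilon$. It is therefore positive if $r+1$ steps identify $\theta_0$. Now apply parts (i) and (ii) of Proposition 2.

(ii) Label the coordinate vectors $e_0$ and $e_j,e_j',e_j''$ for $1\le j\le r$. Define
$$Ae_0=e_0,\quad Ae_j=e_j',\quad Ae_j'=e_j'',\quad Ae_j''=0,$$
$$G=e_0,\qquad D=[e_1\ \cdots\ e_r],\qquad B=AD-[e_0\ \cdots\ e_{r-1}].$$
As $C=I$, the $L$-step differences are the series $\sum_{i<L}f_i^{\mathrm T}\bar z_{k+i}$ for which $f(\zeta)=\sum_i f_i\zeta^i$ satisfies
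$$f(\zeta)^{\mathrm T}(\zeta e_j-e_{j-1})=0,\qquad 1\le j\le r.$$
These equations give $f^{\mathrm T}e_0=\zeta^rf^{\mathrm T}e_r$. If $L\le r$, comparing degrees gives $f^{\mathrm T}e_j=0$ for $0\le j\le r$. The differences then involve neither $w_k$ nor $e_0^{\mathrm T}v_k$. So we may increase $Q$, or add $e_0e_0^{\mathrm T}$ to $R$, without changing $S^L$.

For $L=r+1$ we gain the difference $u_k=\sum_{j=0}^re_j^{\mathrm T}\bar z_{k+r-j}$. Let $\operatorname{diag}(X,Y)\in\mathcal K$. Number the blocks $(e_j)$, $(e_j')$, $(e_j'')$, with $j\ge1$, as $1,2,3$. Then $K$ selects blocks $2,3$, and $KF$ selects blocks $1,2$.

The first equation in (3) gives $Y_{12}=Y_{13}=Y_{22}=Y_{23}=0$, and the second gives $Y_{11}=Y_{33}=0$. So $Y$ vanishes outside row and column $0$. Its contribution to the cross-spectrum of $z_k$ and $u_k$ is
$$\overline{\zeta^r(\zeta-1)}\,K(\zeta I-A)Ye_0.$$
This vanishes identically only if $KYe_0=KAYe_0=0$, that is, only if $Y=Y_{00}e_0e_0^{\mathrm T}$. The contribution to the spectrum of $u_k$ is then $X+|\zeta-1|^2Y_{00}$, which forces $X=Y_{00}=0$. Hence $\mathcal K=\{0\}$. ∎

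The system in part (ii) violates both necessary conditions of [5, Proposition 2(i)]. Those conditions are thus specific to the single-step approach when $D\ne0$. When $D=0$, no method identifies more than that approach does with its semidefinite constraints.

### B. Joint identification of Q and R

If $\theta_0\succ0$ is identifiable in $\Theta_{QR}$, then $\mathcal K=\{0\}$ and $N(\varepsilon)=O(\varepsilon^{-2})$. For singular $\theta_0$, Lemma 1 alone allows an exponent that is exponential in $g+p$. The next result replaces this dimension by the number of unknown inputs.

**Theorem 2.** For any $D$, every $\theta_0$ that is identifiable in $\Theta_{QR}$ satisfies
$$N(\varepsilon)=O\big(\varepsilon^{-2^{8\rho+2}}\big).$$

*Proof.* By Lemma 1 and Proposition 2, it suffices to find a one-term chain $Z_1$ of rank at least $\dim\ker\theta_0-8\rho$. Define
$$\mathcal Y=\{f\in\mathbb R^p:H^{\mathrm T}f=H^{\mathrm T}F^{\mathrm T}f=0\},\qquad \mathcal T(f,f')=(\Gamma^{\mathrm T}f,\ f+F^{\mathrm T}f'),$$
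where $\mathcal T$ acts on all of $\mathbb R^{2p}$. The codimension of $\mathcal Y$ is at most $2\rho$.

Let $\operatorname{diag}(X,Y)\in\mathcal K$ and $f,f'\in\mathcal Y$. The vectors $f,f',F^{\mathrm T}f,F^{\mathrm T}f'$ all lie in $\operatorname{im}K^{\mathrm T}$. The first equation in (3) gives
$$f'^{\mathrm T}FYf=f^{\mathrm T}FYF^{\mathrm T}f=f'^{\mathrm T}FYF^{\mathrm T}f'=0.$$
The second equation then gives
$$a^{\mathrm T}Xa+b^{\mathrm T}Yb=0\qquad\text{for all }(a,b)\in\mathcal T(\mathcal Y\times\mathcal Y).\tag{5}$$

Next,
$$(\operatorname{im}\mathcal T)^\perp=\{(u,-\Gamma u):AGu=0\}.$$
If $AGu=0$, process noise along $u$ acts on the outputs exactly like measurement noise along $\Gamma u$ one step later. Hence $\operatorname{diag}(uu^{\mathrm T},-\Gamma uu^{\mathrm T}\Gamma^{\mathrm T})\in\mathcal K$. For such $u\ne0$, identifiability forces $u\notin\operatorname{im}Q_0$ and $\Gamma u\notin\operatorname{im}R_0$. Otherwise a small nonzero multiple of this matrix could be added to $\theta_0$ without losing semidefiniteness. Taking orthogonal complements, we obtain
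$$\operatorname{im}\mathcal T+(\ker Q_0\times\{0\})=\operatorname{im}\mathcal T+(\{0\}\times\ker R_0)=\mathbb R^{g+p}.$$

It follows that the two components of $\mathcal T$ map $\mathcal W=\mathcal T^{-1}(\ker Q_0\times\ker R_0)$ onto $\ker Q_0$ and onto $\ker R_0$, respectively. The subspace $\mathcal W\cap(\mathcal Y\times\mathcal Y)$ has codimension at most $4\rho$ in $\mathcal W$. Let $(a_i,b_i)$ be the images of a basis of it, and put
$$Z_1=\sum_i\operatorname{diag}(a_ia_i^{\mathrm T},b_ib_i^{\mathrm T}).$$
By (5), this is a chain. Its two blocks have ranks at least $\dim\ker Q_0-4\rho$ and $\dim\ker R_0-4\rho$. ∎

The exponential dependence on $q$ cannot be removed. Take the following system, in which every block lies in $\mathbb R^m$:
$$\begin{aligned}
x^1_{k+1}&=x^2_k, & x^2_{k+1}&=x^1_k+d^1_k,\\
x^3_{k+1}&=x^4_k+w^1_k, & x^4_{k+1}&=x^5_k+w^2_k,\\
x^5_{k+1}&=x^3_k+d^2_k, & y_k&=x_k+v_k.
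\end{aligned}\tag{6}$$
Thus $n=p=5m$, $q=g=2m$, $D=0$, and $A$ is a permutation matrix. With $e_{m+1}=0$, define the mutually orthogonal vectors
$$b_j=(e_j+e_{j+1},\ e_j,\ e_j-e_{j+1},\ 0,\ e_j),\qquad1\le j\le m,$$
and the covariances
$$Q_0=\begin{bmatrix}I&I\\I&I\end{bmatrix},\qquad R_0=I-\sum_{j=1}^m\frac{b_jb_j^{\mathrm T}}{|b_j|^2}.\tag{7}$$

**Theorem 3.** For system (6), the pair (7) is regular and identifiable in $\Theta_{QR}$, with exponent $2^{m+1}=2^{q/2+1}$. Moreover, for $0<\varepsilon\le1/10$,
$$N(\varepsilon)+1\ge\frac{10^{-5}}m\,(3\varepsilon)^{-2^{m+1}}.\tag{8}$$

*Proof.* **Step 1: the kernel.** Here $K$ selects blocks $1,3,4$, and $KF$ selects blocks $2,4,5$. The first equation in (3) says that $Y_{ij}=0$ for $i\in\{2,4,5\}$ and $j\in\{1,3,4\}$. The second then reduces to
$$Y_{13}=Y_{25}=X_{12}=0,\qquad Y_{11}+Y_{22}=Y_{33}+X_{11}=Y_{55}+X_{22}=0.$$
So $\mathcal K$ consists of the pairs
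$$X=\operatorname{diag}(-P_2,-P_3),\qquad Y=\operatorname{diag}(P_1,-P_1,P_2,0,P_3),\tag{9}$$
with $P_1,P_2,P_3$ symmetric.

**Step 2: the upper bound.** Let $a_j=(e_j,-e_j)\in\ker Q_0$. Suppose $P_1,P_2,P_3$ annihilate $e_{j+1},\dots,e_m$. Then
$$a_j^{\mathrm T}Xa_j+b_j^{\mathrm T}Yb_j=e_j^{\mathrm T}(-P_2-P_3+P_1-P_1+P_2+P_3)e_j=0.$$
Also, $Xa_j=0$ and $Yb_j=0$ hold exactly when all three matrices annihilate $e_j$. So the matrices $\operatorname{diag}(a_ja_j^{\mathrm T},b_jb_j^{\mathrm T})$, for $j=m,\dots,1$, form a complete chain. Lemma 1(i) and Proposition 2(i) give identifiability and $N(\varepsilon)=O(\varepsilon^{-2^{m+1}})$.

**Step 3: regularity.** Let $f=(f_1,f_2,f_3)\in\mathbb C^{3m}$ and $\omega=\bar\zeta$. Since $R_0$ is an orthogonal projector,
$$\eta^2:=f^*\Phi_{\theta_0}(\zeta)f=|f_2+f_3|^2+|R_0u|^2,$$
where
$$u=(\omega f_1,\ -f_1,\ \omega f_2,\ \omega f_3-f_2,\ -f_3).$$
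Hence $u$ is within $\eta$ of a vector $(h+Jh,\,h,\,h-Jh,\,0,\,h)\in\ker R_0$. In particular $|u_4|\le\eta$. The identity
$$u_3+u_5=(\omega-1)(f_2+f_3)-u_4$$
gives $|u_3+u_5|\le3\eta$, and so $|h|\le|2h-Jh|\le5\eta$. It follows that $|f_1|,|f_3|\le6\eta$ and $|f_2|\le7\eta$. Thus $\Phi_{\theta_0}\succeq I/121$.

**Step 4: a distant pair with almost the same spectrum.** Define
$$\psi(s)=\frac2{1+s}+\frac1{1-s}+\frac{1-s}{1-2s}-4=s^2\Big(\frac2{1+s}+\frac1{1-s}+\frac2{1-2s}\Big),$$
and set
$$s_1=\varepsilon,\qquad s_{j+1}=\frac{\psi(s_j)}{2-\psi(s_j)}.\tag{10}$$
On $(0,1/10]$ we have $0<\psi(s)\le5.7s^2$, so $0<s_{j+1}\le3s_j^2$. Consequently
$$\psi(s_m)\le\tfrac23(3\varepsilon)^{2^m}.\tag{11}$$

In (9), choose $P_1=P_2=\operatorname{diag}(s_j)$ and $P_3=\operatorname{diag}(-s_j/(1-s_j))$. After a permutation, $Q=Q_0+X$ is a direct sum of the matrices
$$\begin{bmatrix}1-s_j&1\\1&(1-s_j)^{-1}\end{bmatrix}\succeq0.$$
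Also $\|Q-Q_0\|\ge\varepsilon$.

The matrix $\Lambda=I+Y$ is diagonal and positive definite. Because $P_1=P_2$, the $b_j$ are orthogonal with respect to $\Lambda^{-1}$. Therefore
$$R=\Lambda-\sum_{j=1}^m\frac{b_jb_j^{\mathrm T}}{b_j^{\mathrm T}\Lambda^{-1}b_j}\succeq0.$$
For $j<m$, the recursion (10) gives
$$b_j^{\mathrm T}\Lambda^{-1}b_j=4+\psi(s_j)+\frac2{1+s_{j+1}}=6=|b_j|^2.$$
For $j=m$ the denominator is $4+\psi(s_m)$, whereas $|b_m|^2=4$. So $R=R_0+Y+R'$ with $\|R'\|\le\psi(s_m)/4$.

Only $R'$ changes the spectrum, and $\|K(\zeta I-F)\|\le2$. Hence $\|\Phi_\theta-\Phi_{\theta_0}\|\le\psi(s_m)$. Apply (4) with $p=5m$ and $\delta=121\psi(s_m)$. If $\delta>1/2$, that inequality holds trivially because its right side is below one. Combining it with (11) proves (8). ∎

### C. Identification of Q when R is known

For $D=0$, the rank condition of [5] cannot be improved, either by semidefinite constraints or by another method.

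**Proposition 3.** Let $D=0$. Then $\theta_0$ is identifiable in $\Theta_Q$ if and only if $K\Gamma$ has full column rank. In that case $N(\varepsilon)=O(\varepsilon^{-2})$, and the exponent is $2$ if $\theta_0$ is regular.

*Proof.* If $K\Gamma u=0$ with $u\ne0$, then $Q_0$ and $Q_0+uu^{\mathrm T}$ give the same value of $S$. Otherwise (3) shows that $X\mapsto S(\operatorname{diag}(X,0))$ is injective, so $\gamma(\varepsilon)\ge c\varepsilon$. Apply Proposition 2, taking $Q=Q_0+\varepsilon I$ for the lower bound. ∎

### D. Identification of R when Q is known

The necessary condition found in [5] for this problem is
$$\ker K\cap\ker KF=\{0\}.\tag{12}$$
To complete it, choose $U,V\in\mathbb R^{p\times\kappa}$ whose pairs of corresponding columns form a basis of
$$\mathcal E=\{(a,b):KFa=0,\ Kb=0,\ Ka=KFb\}.$$

**Lemma 2.** Let $D=0$ and assume (12). Then $[U\ V]$ has full column rank, $\kappa\le q$, and
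$$\{Y:\operatorname{diag}(0,Y)\in\mathcal K\}=\{UPU^{\mathrm T}-VPV^{\mathrm T}:P=P^{\mathrm T}\}.\tag{13}$$

*Proof.* By (12), $K$ is injective on $\ker KF$, and $KF$ is injective on $\ker K$. So either component of $(a,b)\in\mathcal E$ determines the other, and $U$ and $V$ are injective. Their ranges meet trivially by (12), and $\kappa\le\dim\ker K\le q$. The inclusion $\supset$ in (13) follows by substitution into (3).

Conversely, let $Y$ satisfy (3) with $X=0$. Use a basis adapted to $\ker KF$, $\ker K$ and a complement of their sum. The first equation in (3) and symmetry eliminate all blocks of $Y$ except the first two diagonal ones. Thus $Y=Y_a-Y_b$, where $Y_a$ and $Y_b$ are symmetric with ranges in $\ker KF$ and $\ker K$.

The second equation reads $KY_aK^{\mathrm T}=KFY_bF^{\mathrm T}K^{\mathrm T}$. Hence $(Y_aK^{\mathrm T}f,\,Y_bF^{\mathrm T}K^{\mathrm T}f)\in\mathcal E$ for every $f$. The common value of the two sides therefore has range in $\operatorname{im}KU$, and equals $(KU)P(KU)^{\mathrm T}$ for a symmetric $P$. Since $KU=KFV$, the two injectivity properties give $Y_a=UPU^{\mathrm T}$ and $Y_b=VPV^{\mathrm T}$. ∎

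Let the columns of $E$ be a basis of $\ker R_0$, and form the pencil
$$\mathcal P(\zeta)=E^{\mathrm T}(U-\zeta V),\qquad\mathcal P(\infty)=E^{\mathrm T}V.$$
Let $\nu$ be the size of the largest Jordan block in its Kronecker form, with $\nu=0$ if there is none. A matrix with no columns counts as having full column rank.

**Theorem 4.** Let $D=0$ and $\Theta=\Theta_R$.

(i) $\theta_0$ is identifiable if and only if (12) holds and $\mathcal P(\zeta)$ has full column rank at every $\zeta\in\mathbb C\cup\{\infty\}$ off the unit circle.

(ii) In that case $N(\varepsilon)=O(\varepsilon^{-\max\{2,4\nu\}})$. If $\theta_0$ is also regular, its exponent is exactly $\max\{2,4\nu\}$.

(iii) Every identifiable $\theta_0$ has $\nu\le q$. For each $q\ge1$, some system has a regular identifiable $\theta_0$ with exponent $4q$.

*Proof.* **Step 1: necessity.** If (12) fails, we may add $hh^{\mathrm T}$ to $R_0$, with $h\ne0$ in the intersection, without changing $S$.

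Suppose (12) holds but the rank condition fails. Then there are $u\ne0$ and scalars $a,b$ with $|a|\ne|b|$ such that $h=(aU+bV)u$ lies in the complex range of $R_0$. Put $h'=(\bar bU+\bar aV)u$. Then
$$\operatorname{Re}(h'h'^*-hh^*)=UPU^{\mathrm T}-VPV^{\mathrm T},\qquad P=(|b|^2-|a|^2)\operatorname{Re}(uu^*)\ne0.$$
Adding a small positive multiple of this matrix to $R_0$ preserves both semidefiniteness and $S$. Proposition 2(ii) applies.

**Step 2: a normal form.** Assume the conditions in (i). If $\kappa=0$, the space (13) is trivial and $N(\varepsilon)=O(\varepsilon^{-2})$. Otherwise set
$$\hat U=(U+\omega V)/\sqrt2,\qquad\hat V=(U-\omega V)/\sqrt2,$$
where $|\omega|=1$ is chosen so that $E^{\mathrm T}\hat U$ has full column rank. Only finitely many $\omega$ are excluded. For Hermitian $P$,
$$UPU^{\mathrm T}-VPV^{\mathrm T}=\hat UP\hat V^*+\hat VP\hat U^*.\tag{14}$$

There is an invertible $T$ such that
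$$TE^{\mathrm T}(\hat V-\mu\hat U)=\begin{bmatrix}A_1-\mu I\\C_1\end{bmatrix}.$$
This pencil is related to $\mathcal P$ by the change of variable $\zeta=\omega(1+\mu)/(1-\mu)$, which preserves the sizes of Jordan blocks. Hence $A_1$, restricted to the unobservable subspace of $(A_1,C_1)$, has purely imaginary spectrum and largest Jordan block of size $\nu$.

For any matrix $\Psi$, put $W=[I\ \ \Psi]TE^{\mathrm T}$ and $\Omega=A_1+\Psi C_1$. Then
$$WR_0=0,\qquad W\hat U=I,\qquad W\hat V=\Omega.$$
The observable eigenvalues of $\Omega$ can be assigned freely through $\Psi$.

**Step 3: sufficiency and the upper bound.** Let $R\succeq0$ with $\|R-R_0\|\le1$. Suppose $R-R_0$ is within $\delta\in(0,1]$ of an element $Y$ of (13), with parameter $P$. Then $\Sigma=R_0+Y+\delta I$ satisfies $0\preceq\Sigma\preceq cI$, and
$$W\Sigma W^*=\Omega P+P\Omega^*+\delta WW^*\succeq0.\tag{15}$$

If $\nu=0$, choose $\Omega$ Hurwitz. The Lyapunov inequality (15) gives $P\preceq c\delta I$. Choosing $-\Omega$ Hurwitz instead gives $P\succeq-c\delta I$. Thus $\|R-R_0\|\le c\delta$.

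If $\nu\ge1$, place the observable eigenvalues at distinct imaginary points that differ from the unobservable ones. Then $\Omega$ has imaginary spectrum and Jordan blocks of size at most $\nu$. By Lemma 2 there is $W'$ with $W'\hat U=0$ and $W'\hat V=I$, so that
$$P=W'\Sigma W^*-\delta W'W^*.$$
Using $\Sigma^2\preceq c\Sigma$ and (15), we obtain $P^2\preceq c_1(\Omega P+P\Omega^*)+c_2\delta I$. With $\hat P=P/c_1$ and $\sigma=c_2\delta/c_1^2$, this becomes
$$\Omega\hat P+\hat P\Omega^*-\hat P^2+\sigma I\succeq0.\tag{16}$$

The corresponding Riccati equation has positive definite weights. It therefore has a solution $P_+\succ0$ with $\Omega-P_+$ Hurwitz [16]. Subtracting (16) from that equation gives
$$(\Omega-P_+)(P_+-\hat P)+(P_+-\hat P)(\Omega-P_+)^*\preceq-(P_+-\hat P)^2,$$
so $\hat P\preceq P_+$. Furthermore,
$$\mathcal H_\sigma\begin{bmatrix}I\\P_+\end{bmatrix}=\begin{bmatrix}I\\P_+\end{bmatrix}(\Omega^*-P_+),\qquad\mathcal H_\sigma=\begin{bmatrix}\Omega^*&-I\\-\sigma I&-\Omega\end{bmatrix}.$$

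The block triangular matrix $\mathcal H_0$ has imaginary spectrum, and its resolvent has poles of order at most $2\nu$. The eigenvalues of $\mathcal H_\sigma$ therefore have real parts $O(\sigma^{1/(2\nu)})$. Since $\operatorname{Re}\operatorname{tr}\Omega=0$,
$$\|P_+\|\le\operatorname{tr}P_+=-\operatorname{Re}\operatorname{tr}(\Omega^*-P_+)\le c\sigma^{1/(2\nu)}.$$
Inequality (16) also holds for $(-\Omega,-\hat P)$, which bounds $\hat P$ from below in the same way. Hence $\|R-R_0\|\le c\delta^{1/(2\nu)}$.

In both cases, let $\delta$ decrease to the distance from $R-R_0$ to (13). This gives $\gamma(\varepsilon)\ge c\varepsilon^{\max\{1,2\nu\}}$ for $\varepsilon\le1$. Proposition 2(i) proves sufficiency and the upper bound.

**Step 4: the lower bound.** Let $\theta_0$ be regular. If $\nu=0$, use $R=R_0+\varepsilon I$ in (4).

For $\nu\ge1$, define the $\nu\times\nu$ matrix
$$\Pi=\big[\sin(\pi|i-j|/2)\big]_{i,j}+e_1e_1^{\mathrm T}.$$
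For $i,j<\nu$, the $(i,j)$ entry of $\Pi J+J^{\mathrm T}\Pi$ is $\Pi_{i,j+1}+\Pi_{i+1,j}$. This equals $2$ if $i=j$ and $0$ otherwise. So we can choose $\beta>0$ large, and then $\eta>0$ small, such that
$$\Pi J+J^{\mathrm T}\Pi+\beta e_\nu e_\nu^{\mathrm T}\succeq\eta\Pi^2.$$

For $0<t\le1$, put
$$\Lambda_t=\operatorname{diag}(t,t^2,\dots,t^\nu),\qquad P=\eta t^{-1}\Lambda_t\Pi\Lambda_t,\qquad\sigma=\eta\beta t^{2\nu}.$$
From $\Lambda_tJ=tJ\Lambda_t$ and $\Lambda_t^2\preceq t^2I$ we get
$$PJ+J^{\mathrm T}P-P^2+\sigma I\succeq0,\qquad P=\eta te_1e_1^{\mathrm T}+O(t^2).\tag{17}$$

Take an unobservable Jordan chain of length $\nu$. This is an injective $W_0\in\mathbb C^{\kappa\times\nu}$ with $C_1W_0=0$ and $A_1W_0=W_0(\mu I+J^{\mathrm T})$, where $\mu$ is imaginary. Set
$$U_1=\hat UW_0,\qquad V_1=(\hat V-\mu\hat U)W_0,\qquad\Xi=V_1-U_1J^{\mathrm T}.$$
Then $E^{\mathrm T}\Xi=0$. After scaling $W_0$, we may therefore assume $\operatorname{Re}(\Xi\Xi^*)\preceq R_0$. Define
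$$R=R_0+\operatorname{Re}(U_1PV_1^*+V_1PU_1^*)+\sigma\operatorname{Re}(U_1U_1^*).\tag{18}$$
This matrix is the sum of $R_0-\operatorname{Re}(\Xi\Xi^*)$ and the real part of
$$(\Xi+U_1P)(\Xi+U_1P)^*+U_1(PJ+J^{\mathrm T}P-P^2+\sigma I)U_1^*.$$
Hence $R\succeq0$ by (17).

By (14) and $\mu+\bar\mu=0$, the middle term of (18) belongs to (13), with parameter
$$\operatorname{Re}(W_0PW_0^*)=\eta t\operatorname{Re}(W_0e_1e_1^{\mathrm T}W_0^*)+O(t^2).$$
For small $t$ we thus have $\|R-R_0\|\ge ct$, while the spectrum changes by $O(t^{2\nu})$. Inequality (4) gives $N(\varepsilon)\ge c\varepsilon^{-4\nu}$ for small $\varepsilon$.

**Step 5: the extreme case.** By Lemma 2, $\nu\le\kappa\le q$. For equality, take blocks in $\mathbb R^q$ and
$$x^1_{k+1}=x^2_k+w_k,\qquad x^2_{k+1}=x^1_k+d_k,\qquad y_k=x_k+v_k.\tag{19}$$
Let $Q_0=I$, and let $R_0\succeq0$ have kernel $\{(h+Jh,h):h\in\mathbb R^q\}$. Then $\Phi_{\theta_0}\succeq I$, and we may take $K=U^{\mathrm T}=[I\ \ 0]$ and $KF=V^{\mathrm T}=[0\ \ I]$. The pencil is $\mathcal P(\zeta)=(1-\zeta)I+J^{\mathrm T}$, a single Jordan block of size $q$ at $\zeta=1$. ∎

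## IV. Numerical Examples

The first example is the third system of [5, Section IV]. It has $D=0$ and $AB=B$, so the nonzero vector $CB$ lies in $\ker K\cap\ker KF$. It was shown in [5] that single-step differences do not determine $R$. By Theorem 4, no procedure valid for all inputs determines $R$, whatever its true value.

The second example is (19) with $q=1$, $Q_0=1$ and
$$R_0=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
The autocovariances reveal only $R_{12}$ and $R_{11}+R_{22}$, so the rank test fails. Nevertheless, $R_{12}=-1$, $R_{11}+R_{22}=2$ and $R\succeq0$ force $R=R_0$. Replacing the diagonal by $(1+\varepsilon,(1+\varepsilon)^{-1})$ changes the trace by only $\varepsilon^2/(1+\varepsilon)$. This agrees with the exponent $4$ given by Theorem 4.

The third example is (6)–(7) with $m=5$, which has 25 states and 10 unknown inputs. The matrix $K\Gamma$ has full column rank, and $\mathcal P(\zeta)=(1-\zeta)I+J^{\mathrm T}$ has $\nu=5$. The same nominal pair therefore has exponent $2$ when $R$ is known, $20$ when $Q$ is known, and $64$ when neither is known.

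For $\varepsilon=0.1$, recursion (10) gives the following rounded values.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $s_j$ | $10^{-1}$ | $2.79\times10^{-2}$ | $1.99\times10^{-3}$ | $9.88\times10^{-6}$ | $2.44\times10^{-10}$ |

Thus $\psi(s_5)<3\times10^{-19}$. By (4), joint certification to accuracy $0.1$ takes more than $10^{31}$ samples. If the inputs were known, they could be subtracted and we could take $K=I$. Then (3) would give $\mathcal K=\{0\}$, and $O(\varepsilon^{-2})$ samples would suffice.

## V. Conclusions

We have considered LTI systems with Gaussian noises, an output matrix of full column rank and unrestricted unknown inputs. For these systems, measurement differences over $\operatorname{rank}(D)+1$ steps identify every covariance that any method can, and this step count is sharp (Theorem 1).

Semidefinite constraints make some singular covariances identifiable although the rank tests fail. For $D=0$, they add nothing when $R$ is known (Proposition 3). When $Q$ is known, the worst sample exponent is exactly $4q$ (Theorem 4). When neither is known, it is exponential in $q$ (Theorems 2 and 3).

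The base of this exponential is not determined here, and neither are the exact exponents for $D\ne0$. The lower bounds use the absence of any amplitude bound on the inputs and the initial state. They make no claim for procedures that are given such a bound.
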